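# Impredicative universes can be stacked: a classification of pure function-based type systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weber's pure function-based type systems are lambda-typed calculi with abstraction and application, specified by typing axioms and ordering axioms between constants. We classify them. Strong normalization, weak normalization and consistency are equivalent for these systems, and they hold exactly when no cycle of axioms between typable constants uses axioms of both sorts.

The safe systems include infinite towers of impredicative universes. Each universe is an element and a subtype of the next. Each is closed under quantification over itself, though not over all types of the next. In particular, a cumulative tower of calculi of constructions is strongly normalizing.

We also settle the corresponding consistency question for extensional Martin-Löf type theory with W-types and large elimination. Assuming infinitely many inaccessible cardinals, a cumulative hierarchy with additional product rules is consistent exactly when no universe is closed under products indexed by the types of a higher impredicative universe.

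# 1 Introduction

## 1.1 Overview of this document

This chapter describes the results and the ideas behind them. Chapter 2 defines three families of systems, and Chapter 3 gives examples. Chapter 4 states and proves the main properties. Chapter 5 discusses earlier work and the limits of the results.

## 1.2 Overview of the results

Weber's system **d** [W] descends from de Bruijn's Automath. One binder $[x:a]b$ serves as both abstraction and product, and every valid expression can be used as a type. The constant $\tau$ has type $\tau$. This is harmless because no function has type $\tau$, but for the same reason nothing in **d** can be polymorphic over function types.

Much of [W] is a search for a safe way to recover polymorphism. Its Appendix D sets up a general framework, the *pure function-based type systems* (PFTS). Besides typing axioms $k:k'$, these have ordering axioms $k<k'$, which put everything built from $k$ into $k'$. Weber studies one strictly increasing hierarchy and observes that $\tau:\tau$ together with $\tau<\tau$ is paradoxical. Which specifications are safe is left undetermined.

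We show that this one paradox is the only obstacle. Either a PFTS derives $k:k$ and $k<k$ for some constant, or it is strongly normalizing and consistent.

The safe side of this dichotomy is unexpectedly large. An axiom $k<k$ makes $k$ an impredicative universe, and the criterion allows such a universe to be an element of another one. Girard's paradox is commonly read as forbidding this. The paradox, however, also needs the lower universe to be closed under quantification over the types of the upper one. We prove that without this closure impredicative universes can be stacked indefinitely, in conventional type theories as well:

- A cumulative tower of calculi of constructions, each a small type of the next, is strongly normalizing.
- In extensional Martin-Löf type theory, that closure is the only way in which impredicative product rules can make a cumulative hierarchy inconsistent. This result assumes infinitely many inaccessible cardinals.

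## 1.3 Core concepts

The normalization proof removes one level at a time, from the top. It interprets the top level by reducibility, with derivability in the remaining system as the base predicate in place of strong normalization. Lower levels are not evaluated during this step, so it does not matter that they are themselves impredicative.

Cumulativity causes a difficulty. The top-level type $[y:X]X$ becomes a lower-level type when a lower-level type is substituted for $X$. We give all lower-level types a single norm $\iota$, subject to the equation $(\iota\to\iota)=\iota$. Candidates are relations between elements and types, so the candidate for $\iota$ can be the entire typing relation of the remaining system.

Large elimination lets lower levels compute higher types, so Martin-Löf type theory needs a different argument. There we use a tower of combinatory algebras, each projecting onto the previous one and large enough to compute with its types as data.

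# 2 Definition of the systems

## 2.1 Pure function-based type systems

**Definition (Expressions).** A specification consists of a set $\mathcal C$ of constants and relations $\mathcal A,\mathcal O\subseteq\mathcal C\times\mathcal C$. Expressions are
$$a::=k\mid x\mid[x:a]a\mid(a\,a)\qquad(k\in\mathcal C).$$
Reduction is generated by $([x:a]b)\,c\to b[c/x]$ in all positions, including domains. Conversion is written $\approx$. For a list of declarations $\Delta$, we write $[\Delta]b$ for the iterated abstraction.

**Definition (Typing).** An expression is *valid* in $\Gamma$ if it has a type there. The judgements $a:b$, $a\le b$ and $a<k$ are generated as follows. The context is $\Gamma$ where none is shown.

| Rule | Premises | Conclusion |
|---|---|---|
| ax | $(k,k')\in\mathcal A$ | $()\vdash k:k'$ |
| start | $a$ valid | $\Gamma,x:a\vdash x:a$ |
| weak | $a:b$; $c$ valid | $\Gamma,x:c\vdash a:b$ |
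| abs | $\Gamma,x:a\vdash b:c$ | $[x:a]b:[x:a]c$ |
| appl | $f:[x:b]c$; $a:b$ | $f\,a:c[a/x]$ |
| conv | $a:b$; $b\approx c$; $c$ valid | $a:c$ |
| inc | $a:b$; $b\le c$ | $a:c$ |
| refl | $a$ valid | $a\le a$ |
| emb | $a<k$ | $a\le k$ |
| abs$_\le$ | $\Gamma,x:a\vdash b\le c$ | $[x:a]b\le[x:a]c$ |
| ord | $(k,k')\in\mathcal O$; $k,k'$ valid | $k<k'$ |
| abs$_<$ | $a<k$; $\Gamma,x:a\vdash b<k$ | $[x:a]b<k$ |
| typ | $a:b$; $b<k$ | $a<k$ |

*Remark.* The PFTS table in [W] has misprints in the weakening and ordering rules. Its abstraction rule also has a second premise which, read literally, leaves every abstraction untypable. We use the corresponding rules of Weber's system **d**$_\le$, which that table is stated to generalize.

**Definition (Mixed cycle).** A constant is *typable* if it is the first component of a pair in $\mathcal A$. The *graph* of a specification has a *typing edge* $k\to k'$ for each $(k,k')\in\mathcal A$. It has an *ordering edge* $k\to k'$ for each $(k,k')\in\mathcal O$ with $k,k'$ typable. A *mixed cycle* is a closed directed walk that uses edges of both sorts.

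## 2.2 The tower of calculi of constructions

**Definition (Tower).** Take the pure type system (PTS, see [Ba]) with sorts $*_i,\Box_i$ for $i\in\mathbb N$, axioms $*_i:\Box_i$, and rules $(s,s',s')$ for $s,s'\in\{*_i,\Box_i\}$. The *tower* is obtained by adding
$$\frac{\Gamma\vdash K:\Box_i}{\Gamma\vdash K:*_{i+1}}\qquad\qquad\frac{\Gamma\vdash M:\Pi\Delta.*_i}{\Gamma\vdash M:\Pi\Delta.*_{i+1}}$$
where $\Delta$ may be empty.

## 2.3 Universe hierarchies with impredicative ranges

**Definition (The theory ML($r$)).** Start from extensional Martin-Löf type theory with $\Pi$, $\Sigma$, W, equality types, $0$, $1$ and $2$, all with elimination into arbitrary types. Add Tarski universes $U_0,U_1,\dots$ closed under these formers, with judgemental decoding equations. Each $U_i$ has a code in $U_{i+1}$, and a lifting map to $U_{i+1}$ that preserves decoding.

Let $r:\mathbb N\to\mathbb N\cup\{\infty\}$ satisfy $r(i)\ge i$. In ML($r$), whenever $i\le j\le r(i)$, each $A:U_j$ and $B:\mathrm{El}\,A\to U_i$ give a code in $U_i$ for $\Pi x:\mathrm{El}\,A.\,\mathrm{El}(B\,x)$.

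The universe $U_i$ is *impredicative* if $r(i)>i$. An *overlap* is a pair $i<j$ such that $j\le r(i)$ and $U_j$ is impredicative.

# 3 Examples

## 3.1 Specifications

| $\mathcal A$ | $\mathcal O$ | Mixed cycle | Comment |
|---|---|---|---|
| $k:k$ | none | no | the kernel of **d** |
| $k:k'$ | $k<k$ | no | one impredicative universe |
| $k:k$ | $k<k$ | yes | Weber's paradoxical example |
| $k:k'$, $k':k''$ | $k'<k$ | yes | neither relation has a cycle by itself |
| $k_i:k_j$ for $i<j$ | $k_i<k_j$ for $i\le j$ | no | every universe is impredicative |

## 3.2 Computing types in the tower

Let $B=\Pi X:*_1.\,X\to X\to X$. Since $*_0:*_1$, an element $b:B$ can select a type: $b\,{*_0}\,P\,Q:*_0$. Take $P$ inhabited and $Q=\Pi X:*_0.X$. Then Leibniz equality of the two Church booleans implies $Q$, so they are provably distinct. In the same way, Church numerals of level $i+1$ iterate type operators of level $i$.

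## 3.3 Ranges

Put $r(2i)=r(2i+1)=2i+1$. Then every second universe is impredicative and there is no overlap. By contrast, $r(0)=1$ together with $r(1)=2$ is an overlap.

# 4 Properties

## 4.1 Overview

**Property 1 (Classification).** For every PFTS, finite or infinite, the following are equivalent.

1. Every valid expression is strongly normalizing.
2. Every valid expression has a normal form.
3. There are no $a$ and $k$ with $()\vdash a:[x:k]x$.
4. There is no $k$ with $()\vdash k:k$ and $()\vdash k<k$.
5. The graph has no mixed cycle.

For a finite specification, condition 5 is decided in linear time by computing strongly connected components.

**Property 2 (Normalization of the tower).** Every typable term of the tower is strongly normalizing. No type $\Pi X:*_i.X$ has a closed element.

**Property 3 (Consistent hierarchies).** If $r$ has an overlap, then $0$ has a closed element in ML($r$). If $r$ has no overlap and there are infinitely many inaccessible cardinals, then it has none.

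Sections 4.2–4.7 prove Properties 1 and 2. Section 4.8 is independent of them and proves Property 3.

## 4.2 Mixed cycles

We use Girard's paradox in the following form [Gi, Hu, Ba]. In the PTS $\lambda*$, with axiom $*:*$ and rule $(*,*,*)$, the type $\Pi x:*.x$ has a closed element.

**Law 1 (Mixed cycles are paradoxical).** If there is a mixed cycle, then $()\vdash k:k$ and $()\vdash k<k$ for some $k$. For any such $k$, the type $[x:k]x$ has a closed element.

*Proof.* Write the cycle as $k=k_0\to k_1\to\dots\to k_m=k$, starting with a typing edge and ending with an ordering edge. By downward induction on $l=m-1,\dots,1$ we show that $a:k_l$ implies both $a:k$ and $a<k$.

The claim for $l$ follows from typ, emb and inc whenever $k_l<k$. This covers $l=m-1$. Now let $l<m-1$.

- If $k_l\to k_{l+1}$ is a typing edge, the hypothesis applied to $a=k_l$ gives $k_l<k$.
- If it is an ordering edge, then $a:k_l$ implies $a:k_{l+1}$, and the hypothesis applies.

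Since $k:k_1$, the first statement follows.

A derivation stays correct when a context of valid declarations is prefixed to it, the axioms being recovered by weak. So $k:k$ and $k<k$ hold in all such contexts. Translate $\lambda*$ by sending $*$ to $k$ and both binders to abstraction. Only the product rule needs an argument. From $a:k$ and $x:a\vdash b:k$ we get $[x:a]b:[x:a]k$ and $a<k$. Hence $[x:a]k<k$, and so $[x:a]b:k$. ∎

## 4.3 The auxiliary systems $T_n$

The constants are now $\tau_0,\tau_1,\dots$. Even levels will be *reflexive*, meaning $\tau_j:\tau_j$. Odd levels will be *impredicative*. Put $j^-=j$ for odd $j$, and $j^-=j-1$ for even $j>0$.

We add expressions $\varepsilon(a)$, which provide a default element of every type, with the reductions
$$\varepsilon([x:a]b)\to[x:a]\varepsilon(b),\qquad\varepsilon(\tau_j)\to\tau_0.$$
Conversion includes these rules. The resulting rewriting system is orthogonal, hence confluent. In particular, convertible abstractions have convertible domains and bodies.

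**Definition (The system $T_n$).** For $n\ge0$ there are three forms of judgement:

- $\Gamma\vdash a{\downarrow}$, read "$a$ is safe";
- $\Gamma\vdash a:A$;
- $\Gamma\vdash A\in L_j$ for $0\le j<n$, read "$A$ is a type of level at most $j$".

Contexts and judgements need only be well scoped. We use two abbreviations, whose safety conditions count as premises.

- $t$ is an *expansion* of $t'$ if $t=([x:a]b)\,c\,\vec u$ and $t'=b[c/x]\,\vec u$, with $a{\downarrow}$ and $c{\downarrow}$.
- $e$ is a *witness* of $A$ if $e=\varepsilon(a)\,u_1\dots u_p$ with $p\ge0$, all $u_i{\downarrow}$, and $e\approx\varepsilon(A)$.

| Rule | Premises | Conclusion |
|---|---|---|
| S1 | $j$ arbitrary, also $j\ge n$ | $\tau_j{\downarrow}$ |
| S2 | $a{\downarrow}$; $b[u/x]{\downarrow}$ for some $u$ | $[x:a]b\,{\downarrow}$ |
| S3 | all $u_i{\downarrow}$ | $\varepsilon(a)\,\vec u\,{\downarrow}$ |
| S4 | $t$ an expansion of $t'$; $t'{\downarrow}$ | $t{\downarrow}$ |
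| S5 | $a:A$ | $a{\downarrow}$ |
| T1 | $j<n$; either $i<j$, or $i=j$ is even | $\tau_i:\tau_j$ |
| T2 | $x:A$ occurs in $\Gamma$ | $x:A$ |
| T3 | $a{\downarrow}$; $a\in L_{n-1}$; $\Gamma,x:a\vdash b:B$ | $[x:a]b:[x:a]B$ |
| T4 | $f:[x:D]B$; $a:D$ | $f\,a:B[a/x]$ |
| T5 | $a:A$; $A\approx B$ | $a:B$ |
| T6 | $0<j<n$; $a:[\Delta]B$; $\Gamma,\Delta\vdash B\in L_{j^-}$ | $a:[\Delta]\tau_j$ |
| T7 | $e$ a witness of $A$; $A\in L_{n-1}$ | $e:A$ |
| T8 | $t$ an expansion of $t'$; $t':A$ | $t:A$ |
| L1 | $i\le j$ | $\tau_i\in L_j$ |
| L2 | $a\in L_j$; $\Gamma,x:a\vdash b\in L_j$ | $[x:a]b\in L_j$ |
| L3 | $a:A$; either $A\in L_j$ or $j=n-1$ | $a\in L_j$ |
| L4 | $A\in L_i$; $i\le j$; $A\approx B$ | $B\in L_j$ |
| L5 | $[x:D]B\in L_j$ | $D\in L_j$ |
| L6 | $[x:D]B\in L_j$; $u:D$ | $B[u/x]\in L_j$ |

Constants above the levels of $T_n$ may still occur in its judgements. They are left over from levels already removed. A context is *well formed* if each declared type is in $L_{n-1}$ under the preceding declarations.

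**Law 2 (Basic properties of $T_n$).**

1. Judgements are preserved by inserting declarations, and by substituting $u$ for a variable $x:D$ if $u:D$ holds under the declarations preceding $x$.
2. A declaration $z:E$ can be deleted if $E\in L_{n-1}$ under the preceding declarations and $z$ occurs nowhere else in the judgement.
3. In a well-formed context, $a:A$ implies $A\in L_{n-1}$.
4. If $a:A$ or $a\in L_j$, then $a$ is convertible to an expression whose constants all have index below $n$.
5. If $()\vdash a{\downarrow}$ in $T_0$ and $a$ contains no $\varepsilon$, then $a$ is strongly normalizing.

*Proof.*

1. Induction on derivations. Every rule is stable under both operations.
2. Substitute $\varepsilon(E)$ for $z$, using T7.
3. Induction on derivations. Use L2 for T3, and L6 for T4. For T6, rules L5 and L6 show that the domains in $\Delta$ are types, and then L1 and L2 apply. The other cases are immediate.
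4. Induction on derivations. For L5 and L6, pass to a common reduct of $[x:D]B$ and the expression given by the hypothesis. Reduction introduces no constant other than $\tau_0$, and $n\ge1$ in these cases.
5. In the empty context, $T_0$ uses only S1–S4. Let $a^\circ$ result from replacing the outermost subexpressions $\varepsilon(\cdot)$ by $\tau_0$. Then $(b[c/x])^\circ=b^\circ[c^\circ/x]$. By induction, $a{\downarrow}$ implies that $a^\circ$ is strongly normalizing. For S2, an expression is strongly normalizing if a substitution instance of it is. Case S4 is the usual head expansion lemma. ∎

**Law 3 (Embedding).** Let $\Gamma\vdash a:b$ hold in a PFTS without mixed cycles. Then the constants can be replaced by constants $\tau_j$ so that $[\Gamma]a$ has a type in some $T_n$ under the empty context.

*Proof.* Consider the finite graph of the constants and axioms used in the derivation. A valid constant is typable, so this is a subgraph of the graph of the specification. Within one strongly connected component all edges have the same sort, since otherwise there would be a mixed cycle.

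Number the components by distinct positive integers that increase along edges between components. Use an odd number if the component contains an ordering edge, and an even number otherwise. Send each constant of component $j$ to $\tau_j$, and take $n$ above all these numbers. Typing axioms become instances of T1. An ordering edge from level $i$ to level $j$ satisfies $i\le j^-$.

A simultaneous induction on the derivation now gives the following in $T_n$:

- each declared type is typed under the preceding declarations;
- $a:b$ remains $a:b$;
- $a<\tau_j$ becomes $a\in L_{j^-}$;
- $b\le c$ implies either $b=c$, or $b=[\Delta]B$ and $c=[\Delta]\tau_j$ with $\Gamma,\Delta\vdash B\in L_{j^-}$.

Rules ord, abs$_<$, typ and inc become L1, L2, L3 and T6 respectively. For abs, the domain is typed by the first statement, so S5 and L3 supply the premises of T3. The same observation allows us to abstract over $\Gamma$. ∎

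### The ambient context

Through Section 4.6 we fix $n\ge1$ and put $k=\tau_{n-1}$. Our aim is to interpret $T_n$ in $T_{n-1}$.

Choose a sequence $\Omega$ of declarations whose finite initial segments are well formed in $T_{n-1}$. Arrange that every expression which is in $L_{n-2}$ under some initial segment is the declared type of infinitely many variables. This is done by enumerating all expressions infinitely often. For $n=1$ the sequence is empty.

Write $\vdash'J$ if $J$ is derivable in $T_{n-1}$ under an initial segment of $\Omega$. In the interpretations below, free variables come from $\Omega$, and the words *safe*, *witness* and *expansion* refer to $\vdash'$.

Call $A$ *low* if $\vdash'A\in L_{n-2}$. For $n=1$ nothing is low and nothing is typed. By S5, L3 and Law 2:

- if $\vdash't:A$, then $t$ is safe, and both $t$ and $A$ are low;
- $k$ is not low.

Let $\Delta=(x_1:D_1,\dots,x_p:D_p)$. *Generic variables* for $\Delta$ are variables $y_1,\dots,y_p$ of $\Omega$ with types $D_i[\vec y/\vec x]$, declared in this order after all variables of the expressions under discussion. They can be chosen one at a time as long as the next type is low.

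**Law 4 (Generic variables).** If $\vec y$ is generic for $\Delta$ and $\vdash'J[\vec y/\vec x]$, then $\Omega_0,\Delta\vdash J$ holds in $T_{n-1}$ for every sufficiently long initial segment $\Omega_0$ of $\Omega$.

*Proof.* Keep the declarations before $y_1$ and those of the $y_i$. Delete the others from right to left by Law 2(2). Then rename and weaken. ∎

## 4.4 Removing a reflexive level

In this section $n-1$ is even.

**Definition (Good expressions).** By recursion on ordinals we define sets $G_\alpha$ of expressions, and a relation $t\Vdash A$ for their members $A$. An expression is *good* if it lies in some $G_\alpha$. Its *rank* is the least such $\alpha$.

The set $G_0$ consists of the low expressions and the expressions convertible to $k$. These two cases are disjoint.

- If $A$ is low, then $t\Vdash A$ means $\vdash't:A$.
- If $A\approx k$, then $t\Vdash A$ means that $t$ is safe and $t\in G_0$.

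For $\alpha>0$, the set $G_\alpha$ consists of $G_0$ and all $A\approx[x:D]B$ such that $D$ has rank below $\alpha$, and $B[u/x]$ has rank below $\alpha$ for all $u\Vdash D$.

- If such an $A$ has rank $\alpha>0$, then $t\Vdash A$ means that $t$ is safe, $t\in G_\alpha$, and $t\,u\Vdash B[u/x]$ for all $u\Vdash D$.

By confluence, goodness, rank and $\Vdash$ depend only on the conversion class of $A$.

**Law 5 (Properties of good expressions).** Let $A$ be good.

1. If $t\Vdash A$, then $t$ is safe and good, and its rank is at most that of $A$.
2. If $t'\Vdash A$ and $t$ is an expansion of $t'$, then $t\Vdash A$.
3. Every witness $e$ of $A$ satisfies $e\Vdash A$.
4. $[x:D]B$ is good if and only if $D$ is good and $B[u/x]$ is good for all $u\Vdash D$.
5. If $t\Vdash[x:D]B$ and $u\Vdash D$, then $t\,u\Vdash B[u/x]$.
6. Suppose $[x:D]B$ is good, $D$ is safe, and $b[u/x]\Vdash B[u/x]$ for all $u\Vdash D$. Then $[x:D]b\Vdash[x:D]B$.

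*Proof.* Part 1 is immediate. Part 2 follows by induction on rank, using T8 and S4, because $t\,u$ is an expansion of $t'u$.

Part 3 is also by induction on rank. A witness is safe by S3. For low $A$ use T7. For $A\approx k$ note that $e\approx\tau_0\in G_0$. Let $A\approx[x:D]B$ have rank $\alpha>0$, and let $u\Vdash D$. Then $e\,u$ is a witness of $B[u/x]$, so $e\,u\Vdash B[u/x]$. By part 1, $\varepsilon(B[u/x])$ has rank below $\alpha$. Hence $e\approx[x:D]\varepsilon(B)$ lies in $G_\alpha$.

In part 4, the "if" direction follows by taking an ordinal above all the ranks involved. The "only if" direction and part 5 hold by definition for positive rank, and by L5, L6 and T4 for low types.

For part 6, suppose first that $[x:D]B$ is low. Then $D$ is low and has a generic variable $y$, and $B[y/x]$ is low. So $\vdash'b[y/x]:B[y/x]$, and Law 4 and T3 apply.

Suppose instead that its rank is $\alpha>0$. Then $[x:D]b$ is safe by S2 with $u=\varepsilon(D)$. It lies in $G_\alpha$ by part 1. Its applications are as required by part 2. ∎

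A substitution $\sigma$ *satisfies* $\Gamma$ if $D\sigma$ is good and $x\sigma\Vdash D\sigma$ for every $x:D$ in $\Gamma$.

**Law 6 (Soundness for a reflexive level).** Let $\sigma$ satisfy $\Gamma$. For judgements of $T_n$ under $\Gamma$:

- $a{\downarrow}$ implies that $a\sigma$ is safe;
- $a:A$ implies that $A\sigma$ is good and $a\sigma\Vdash A\sigma$;
- $A\in L_j$ implies that $A\sigma$ is good, and that $\vdash'A\sigma\in L_j$ if $j<n-1$.

*Proof.* Simultaneous induction on derivations.

*Safety.* Rules S1–S4 are also rules of $T_{n-1}$. Rule S5 is Law 5(1).

*Typing, except T6.* For $j<n-1$, rule T1 is a rule of $T_{n-1}$. For $j=n-1$ it holds because $\tau_i\in G_0$. Rules T2 and T5 are immediate. Rules T3, T4, T7 and T8 follow from Law 5, parts 4 and 6, parts 4 and 5, part 3, and part 2 respectively.

*Levels.* Let $j=n-1$. Then L1 and L4 are immediate, L3 is Law 5(1), and L2, L5 and L6 are Law 5(4). For $j<n-1$, apply the same rule in $T_{n-1}$. The typing premises of L3 and L6 then concern low types, where $\Vdash$ is derivability. For L2, extend $\sigma$ by a generic variable and use Law 4.

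*T6.* Since $n-1$ is even, we have $j^-<n-1$. The induction hypothesis therefore gives
$$\vdash'B\sigma'\in L_{j^-}\quad\text{for all }\sigma'\text{ satisfying }\Gamma,\Delta.\tag{H}$$
Put $P=([\Delta]B)\sigma$ and $Q=([\Delta]\tau_j)\sigma$. Using only (H) and the goodness of $P$, we show three things: $Q$ is good, $\operatorname{rank}P\le\operatorname{rank}Q$, and $t\Vdash P$ implies $t\Vdash Q$.

The proof is by induction on the length of $\Delta$, moving its first declaration into $\Gamma$. Goodness follows from $\tau_j\in G_0$ and Law 5(4). For the other two claims there are three cases.

- $Q$ is low. By L5 and L6, $\Delta\sigma$ has generic variables and $\tau_j$ is low. Thus $j<n-1$. The generic variables extend $\sigma$ to a substitution satisfying $\Gamma,\Delta$. By (H) and Law 4, $P$ is low and T6 applies in $T_{n-1}$.
- $Q$ is not low and $\Delta$ is empty. Then $Q=k$, and $P$ is low by (H). Any $t\Vdash P$ is safe and low, so $t\Vdash k$.
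- $Q$ is not low and $\Delta$ is nonempty. Then $Q$ has rank $\alpha>0$. The types $P$ and $Q$ have the same domain, and the inner hypothesis applies to the instances of their bodies. This gives $P\in G_\alpha$. If $t\Vdash P$, then $t\Vdash Q$ follows from Law 5(1), Law 5(5) and the inner hypothesis. ∎

## 4.5 Norms for an impredicative level

In this section and the next, $n-1$ is odd. In particular $\tau_0$ is low.

**Definition (Norms).** An *arity* is a simple type over one base type $\mathsf s$, or the dummy arity $1$. The only term of arity $1$ is $\bullet$. Abstraction over it and application to it are omitted, and $\lambda X.\bullet$ and $\bullet F$ stand for $\bullet$. Accordingly, $1\to\theta$ means $\theta$, and $\kappa\to1$ means $1$.

Consider the simply typed lambda calculus with a base type $\mathsf N_\kappa$ for each arity $\kappa$, where $\mathsf N_1=\mathsf s$. It has variables only at arities, and it has the constants
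$$\iota:\mathsf N_1,\qquad\star:\mathsf N_{\mathsf s},\qquad\Pi:\mathsf N_\kappa\to(\kappa\to\mathsf N_{\kappa'})\to\mathsf N_{\kappa\to\kappa'}.$$
Write $[X:N]M$ for $\Pi\,N\,(\lambda X.M)$. Terms are identified modulo $\beta\eta$ and the equation
$$[\bullet:\iota]\iota=\iota.$$

A term of type $\mathsf N_\kappa$ is a *norm of arity* $\kappa$. It is *small* if $\kappa=1$, and *large* otherwise. A term of type $\kappa$ is a *constructor*. The *default constructor* $\delta$ is $\lambda\vec X.\iota$, or $\bullet$ at arity $1$.

Small norms resemble the types of $F_\omega$, and large norms resemble its kinds.

The oriented equations are weakly orthogonal, hence confluent [OR]. It follows that $[X:N]M$ determines $N$ and $M$. This includes the collapsing case, where both are $\iota$. Inspection of $\beta$-normal forms shows that every large norm has the form $[X_1:N_1]\cdots[X_p:N_p]\star$.

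For a norm $N$ and a constructor $F$ of the same arity, define a small norm $N\langle F\rangle$ by
$$N\langle\bullet\rangle=N\ \ (N\text{ small}),\qquad\star\langle F\rangle=F,\qquad([X:N]M)\langle F\rangle=[X:N]\,M\langle F\,X\rangle.$$
This operation commutes with substitution. For fixed $N$, the norm $N\langle F\rangle$ determines $F$, by injectivity of $\Pi$ and $\eta$.

**Definition (Norming).** A norm context assigns to each variable $x$ a norm $N_x$ and a constructor variable $X$ of its arity. The partial function $|\cdot|$ is defined by
$$\begin{aligned}
|\tau_j|&=\iota\quad(j<n-1),\qquad|k|=\star,\qquad|x|=N_x\langle X\rangle,\\
|[x:a]b|&=[X:|a|]\,|b|\quad\text{where }N_x=|a|,\\
|f\,a|&=M[F/X]\quad\text{if }|f|=[X:N]M\text{ and }|a|=N\langle F\rangle,\\
|\varepsilon(a)|&=|a|\langle\delta\rangle.
\end{aligned}$$

**Law 7 (Substitution and reduction).**

1. If $|b|$ is defined and $|c|=N_x\langle F\rangle$, then $|b[c/x]|=|b|[F/X]$. Here $F$ is also substituted in the later entries of the norm context.
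2. If $|a|$ is defined and $a\to a'$, then $|a'|=|a|$.

*Proof.* Part 1 is by induction on $b$. In part 2 it suffices, by compositionality, to treat a step at the root. For $\beta$ use part 1. For the first $\varepsilon$-rule use $\delta\,X=\delta$. For the second, both sides have norm $\iota$. ∎

Put $\|a\|=|a'|$ for any reduct $a'$ of $a$ such that $|a'|$ is defined. By confluence and Law 7, this partial function is well defined and invariant under conversion. It satisfies the defining equations of $|\cdot|$ whenever their right sides are defined, and it satisfies Law 7(1). Moreover, if $\|[x:a]b\|$ is defined, so are $\|a\|$ and $\|b\|$.

A context is *normable* if the norms $N_x=\|\Gamma(x)\|$ are successively defined.

**Law 8 (Typing implies normability).** Let $\Gamma$ be normable. For judgements of $T_n$ under $\Gamma$:

- $a:A$ implies $\|a\|=\|A\|\langle F\rangle$ for a unique $F$, called the constructor of the judgement;
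- $A\in L_j$ implies that $\|A\|$ is defined, and that $\|A\|=\iota$ if $j<n-1$.

*Proof.* Simultaneous induction on derivations.

- T1: Since $n-1$ is odd, $i<n-1$. The constructor is $\iota$ if $j=n-1$, and $\bullet$ otherwise.
- T2 and T7: The constructors are $X$ and $\delta$.
- T3: If $G$ is the constructor of the body, take $\lambda X.G$.
- T4: Let $G$ and $F$ be the constructors of the premises. Then $\|f\,a\|=(\|B\|[F/X])\langle G\,F\rangle=\|B[a/x]\|\langle G\,F\rangle$.
- T5, T8 and L4: Norms are invariant under conversion.
- T6: The norm of $[\Delta]B$ is defined, so $\Gamma,\Delta$ is normable. If $j<n-1$, then $\|B\|=\iota=\|\tau_j\|$ and nothing changes. If $j=n-1$, the constructor $F$ is replaced by $\lambda\vec X.\,\|B\|\langle F\vec X\rangle$.
- L1, L2 and L3: These are immediate, using $[\bullet:\iota]\iota=\iota$ for L2.
- L5 and L6: Use the norm of an abstraction and Law 7(1). For $j<n-1$, the equation $[X:\|D\|]\|B\|=\iota$ forces both components to be $\iota$. ∎

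## 4.6 Removing an impredicative level

**Definition (Candidates).** Let $V_1=\{\bullet\}$. Let $V_{\mathsf s}$ be the set of candidates of arity $1$, and let $V_{\kappa\to\kappa'}$ be the full function space. A *candidate* $R$ *of arity* $\kappa$ consists of:

- a set $\mathrm{ty}(R)$ of expressions, closed under conversion;
- for each $\varphi\in V_\kappa$, a relation $t\Vdash_R^\varphi A$ between expressions;
- if $\kappa\ne1$, a candidate $R\langle\varphi\rangle$ of arity $1$ for each $\varphi\in V_\kappa$.

At arity $1$, the notation $R\langle\bullet\rangle$ means $R$. Three conditions are required.

- **C1.** If $t\Vdash^\varphi_RA$, then $t$ is safe and $t\in\mathrm{ty}(R\langle\varphi\rangle)$.
- **C2.** The relation $t\Vdash_R^\varphi A$ is preserved by expansion of $t$ and by conversion of $A$.
- **C3.** If $A\in\mathrm{ty}(R)$ and $e$ is a witness of $A$, then $e\Vdash_R^\delta A$.

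Here $\delta\in V_\kappa$ is $\bullet$, or the function that returns the candidate $\iota$ below on all arguments. Arity $1$ is defined first, so there is no circularity.

We interpret the three constants of the norm calculus.

*The candidate $\iota$.* Its types are the low expressions, and $t\Vdash_\iota A$ means $\vdash't:A$. The conditions hold by S5, L3, T5, T8 and T7.

*The candidate $\star$.* Its types are the expressions convertible to $k$. For $C\in V_{\mathsf s}$, put $\star\langle C\rangle=C$, and let $t\Vdash_\star^CA$ mean that $t$ is safe and $t\in\mathrm{ty}(C)$. Condition C3 holds because $\varepsilon(k)\approx\tau_0$ is low.

*Products.* Let $R$ have arity $\kappa$, and let $S_\varphi$ have arity $\kappa'$ for each $\varphi\in V_\kappa$. If $R=\iota$ and $S_\bullet=\iota$, put $\Pi(R,S)=\iota$. We call this the *collapsed* case. Otherwise define $P=\Pi(R,S)$ as follows.

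- $A\in\mathrm{ty}(P)$ if and only if $A\approx[x:D]B$, where $D\in\mathrm{ty}(R)$, and $B[u/x]\in\mathrm{ty}(S_\varphi)$ whenever $u\Vdash_R^\varphi D$.
- If $\kappa'\ne1$, then $P\langle\psi\rangle=\Pi(R,\varphi\mapsto S_\varphi\langle\psi\varphi\rangle)$. This refers to the case $\kappa'=1$, which is treated first.
- $t\Vdash_P^\psi A$ if and only if $t$ is safe, $t\in\mathrm{ty}(P\langle\psi\rangle)$, and $A\approx[x:D]B$, where $t\,u\Vdash_{S_\varphi}^{\psi\varphi}B[u/x]$ whenever $u\Vdash_R^\varphi D$.

A product that is not collapsed differs from $\iota$, because $\tau_0$ is not among its types.

**Law 9 (Products of candidates).** Let $P=\Pi(R,S)$, collapsed or not.

1. $[x:D]B\in\mathrm{ty}(P)$ if and only if $D\in\mathrm{ty}(R)$, and $B[u/x]\in\mathrm{ty}(S_\varphi)$ whenever $u\Vdash_R^\varphi D$.
2. If $t\Vdash_P^\psi[x:D]B$ and $u\Vdash_R^\varphi D$, then $t\,u\Vdash_{S_\varphi}^{\psi\varphi}B[u/x]$.
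3. Suppose $D\in\mathrm{ty}(R)$ is safe, and $b[u/x]\Vdash_{S_\varphi}^{\psi\varphi}B[u/x]$ whenever $u\Vdash_R^\varphi D$. Then $[x:D]b\Vdash_P^\psi[x:D]B$.
4. $P$ is a candidate.

*Proof.* Consider the collapsed case. Part 1 follows from L5 and L6 in one direction, and from a generic variable and L2 in the other. Part 2 is T4. Part 3 follows from a generic variable and T3. Part 4 was checked above.

Now suppose the product is not collapsed. Parts 1 and 2 hold by definition.

For part 3, condition C3 gives $\varepsilon(D)\Vdash_R^\delta D$. So $b[\varepsilon(D)/x]$ is safe, and $[x:D]b$ is safe by S2. It lies in $\mathrm{ty}(P\langle\psi\rangle)$ by C1 for the $S_\varphi$ and part 1 for the product $P\langle\psi\rangle$. Its applications are as required by C2.

For part 4, conditions C1 and C2 are immediate. Let $e$ be a witness of $[x:D]B\in\mathrm{ty}(P)$, and let $u\Vdash_R^\varphi D$. Then $e\,u$ is a witness of $B[u/x]$, so $e\,u\Vdash_{S_\varphi}^\delta B[u/x]$. By C1, $\varepsilon(B[u/x])\in\mathrm{ty}(S_\varphi\langle\delta\rangle)$. Part 1 now shows that $e\approx[x:D]\varepsilon(B)$ lies in $\mathrm{ty}(P\langle\delta\rangle)$. Since $e$ is safe, C3 follows. ∎

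Interpret $\mathsf N_\kappa$ as the set of candidates of arity $\kappa$. This gives a set-theoretic model of the norm calculus, since $\Pi(\iota,\iota)=\iota$. Write $[\![N]\!]\rho$ for the value of $N$ under a valuation $\rho$. By induction on the spine of $N$,
$$[\![N\langle F\rangle]\!]\rho=([\![N]\!]\rho)\langle[\![F]\!]\rho\rangle.$$
For an expression $A$, write $[\![A]\!]\rho$ for the value of $\|A\|$.

A pair $(\rho,\sigma)$ *satisfies* a normable context $\Gamma$ if $x\sigma\Vdash_{[\![D]\!]\rho}^{\rho(X)}D\sigma$ for every $x:D$ in $\Gamma$.

**Law 10 (Soundness for an impredicative level).** Let $(\rho,\sigma)$ satisfy $\Gamma$. For judgements of $T_n$ under $\Gamma$:

- $a{\downarrow}$ implies that $a\sigma$ is safe;
- $a:A$, with constructor $F$, implies $a\sigma\Vdash_{[\![A]\!]\rho}^{[\![F]\!]\rho}A\sigma$;
- $A\in L_j$ implies $A\sigma\in\mathrm{ty}([\![A]\!]\rho)$, and $\vdash'A\sigma\in L_j$ if $j<n-1$.

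*Proof.* Simultaneous induction on derivations, with the constructors computed in Law 8.

*Safety.* Rules S1–S4 are rules of $T_{n-1}$, and S5 is C1.

*Typing, except T6.* For $j<n-1$, rule T1 is a rule of $T_{n-1}$. For $j=n-1$ it holds because $\tau_i$ is safe and low. Rule T2 is the assumption on $(\rho,\sigma)$. Rules T3 and T4 follow from Law 9(3) and Law 9(2), the latter together with Law 7(1). Rules T5 and T8 follow from C2, and T7 from C3.

*Levels.* Consider first membership in $\mathrm{ty}$. Rules L1 and L4 are immediate, L3 is C1, and L2, L5 and L6 are Law 9(1). For $j<n-1$, all norms involved are $\iota$, so we apply the same rule in $T_{n-1}$. For L2 we use a generic variable and Law 4.

*T6 with $j<n-1$.* The types $[\Delta]B$ and $[\Delta]\tau_j$ have the same small norm. Let $P$ be its value. We show that $t\Vdash_P([\Delta]B)\sigma$ implies $t\Vdash_P([\Delta]\tau_j)\sigma$. As in Law 6, we use induction on $\Delta$, moving declarations into $\Gamma$.

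If $P\ne\iota$, then $\Delta$ is nonempty and $P$ is a product that is not collapsed. Safety and membership in $\mathrm{ty}(P)$ are unchanged, and the inner hypothesis handles the applications $t\,u$.

If $P=\iota$, then every domain in $\Delta$ has value $\iota$, and $\vdash't:([\Delta]B)\sigma$. This type is therefore low, so $\Delta\sigma$ has generic variables. They extend $(\rho,\sigma)$ to a pair satisfying $\Gamma,\Delta$. The hypothesis for the level premise and Law 4 now allow T6 to be applied in $T_{n-1}$.

*T6 with $j=n-1$.* Let $P$ and $Q$ be the values of $[\Delta]B$ and $[\Delta]k$. For a value $\psi$ of the arity of $P$, define $\psi'$ by
$$\psi'\vec\varphi=([\![B]\!]\rho[\vec\varphi/\vec X])\langle\psi\vec\varphi\rangle.$$
If $\psi$ is the value of the old constructor, then $\psi'$ is the value of the new one. Also $P\langle\psi\rangle=Q\langle\psi'\rangle$.

By induction on $\Delta$ we show that $t\Vdash_P^\psi([\Delta]B)\sigma$ implies $t\Vdash_Q^{\psi'}([\Delta]k)\sigma$. By C1, $t$ is safe and lies in $\mathrm{ty}(Q\langle\psi'\rangle)$. If $\Delta$ is empty, nothing more is required. Otherwise $Q$ has arity different from $1$, so it is not collapsed. The condition on applications then follows from Law 9(2) and the inner hypothesis. ∎

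## 4.7 Putting things together

**Law 11 (Strong normalization).** If $()\vdash a:A$ in some $T_n$ and $a$ contains no $\varepsilon$, then $a$ is strongly normalizing.

*Proof.* By S5, $a$ is safe in $T_n$. Law 6 or Law 10, applied to the empty context, gives $\vdash'a{\downarrow}$. By Law 2(2), $a$ is safe in $T_{n-1}$ under the empty context. Repeat this down to $T_0$ and apply Law 2(5). ∎

To derive consistency we need subject reduction only for a coarse system $K$. It has one constant $\tau$ and arbitrary well-scoped contexts. Its rules are $\tau:\tau$, $x:\Gamma(x)$, abs, appl, and subsumption along $\preceq$. Here $A\preceq B$ means that $A\approx B$, or that $A\approx[\Delta]C$ and $B\approx[\Delta]\tau$ for some $\Delta$ and $C$.

Sending all constants to $\tau$ maps every PFTS typing to a typing of $K$. The same is true of the tower, if all sorts are sent to $\tau$ and both binders to abstraction.

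**Law 12 (Normal forms and consistency).** If $()\vdash a:[x:\tau]x$ in $K$, then $a$ has no normal form.

*Proof.* By confluence, $\preceq$ is transitive, and $[x:D']B'\preceq[x:D]B$ implies $D'\approx D$ and $B'\preceq B$. The relation $\preceq$ is stable under substitution. Hence typing is stable under weakening and typed substitution.

Suppose $([x:D']b)\,c$ has type $E$. By inversion there are $D,B,B'$ such that
$$x:D'\vdash b:B',\qquad[x:D']B'\preceq[x:D]B,\qquad c:D,\qquad B[c/x]\preceq E.$$
Then $c:D'$, so $b[c/x]:B'[c/x]\preceq E$. Thus weak head reduction preserves types.

If $a$ had a normal form, so would $a\,x$. Its weak head reduction would then end in some $w$ with $x:\tau\vdash w:x$. Now $A\preceq x$ implies $A\approx x$, so $w$ is not an abstraction. Its head is therefore $x$ or $\tau$. All types of these two expressions are convertible to $\tau$, so they cannot be applied and do not have type $x$. This is a contradiction. ∎

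**Proof of Property 1.** The implication 1⇒2 is trivial, and 2⇒3 is Law 12. Both 3⇒4 and 4⇒5 are Law 1. Finally, 5⇒1 follows from Laws 3 and 11, since renaming constants preserves reduction steps. ∎

**Proof of Property 2.** By induction on derivations, a sort $\Box_i$ occurs in a judgement only as its entire type. Translate $*_i$ to $\tau_{2i+1}$ and both binders to abstraction. Fix a derivation and take $n$ large. We show by induction that the following hold in $T_n$:

- all declared types are typed;
- $M:A$ is preserved if $A$ is not a sort $\Box_i$;
- $M:\Box_i$ yields both $M\in L_{2i+1}$ and $M:\tau_{2i+3}$.

Consider a product $\Pi x:A.B$ formed at level $i$. Both $A$ and $B$ are typed. Both lie in $L_{2i+1}$, by L3 where their sort is $*_i$. So $[x:A]B\in L_{2i+1}$. Let $m=2i+1$ if $B:*_i$, and $m=2i+3$ if $B:\Box_i$. Then $[x:A]B$ has type $[x:A]\tau_m$, which lies in $L_m$. Since $m^-=m$, rule T6 gives $[x:A]B:\tau_m$.

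The axioms follow from L1 and T1. The first cumulativity rule is part of the induction hypothesis, and the second is an instance of T6. The remaining rules translate directly, as in Law 3.

Abstracting over the context, Law 11 shows that the translation of a typable term is strongly normalizing. So is the term itself, because the translation preserves reduction steps. Consistency follows from Law 12. ∎

## 4.8 Consistency of universe hierarchies

### Overlaps

We use Hurkens's paradox as axiomatized by Spiwack [Hu, Sp]. Suppose a Tarski universe $U'$ is closed under products indexed by its own types and by $U'$ itself, with the $\beta$-rules. Suppose a second universe $U$ has a code in $U'$ and is closed under products indexed by the types of $U$ and of $U'$. Then every type of $U$ is inhabited.

An overlap $i<j$ provides these data with $U=U_i$ and $U'=U_j$. This proves the first half of Property 3.

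### Partial equivalence relations

Now assume that $r$ has no overlap. A derivation mentions only finitely many universes $U_0,\dots,U_N$. Cut this list into consecutive *blocks* $0,\dots,m-1$, starting a block at $U_0$ and at each impredicative universe. Since there is no overlap, it suffices to construct a model in which the first universe of each block is closed under products indexed by all types of that block.

We use the standard model of extensional type theory over a total combinatory algebra [Be, Ho]. Contexts are partial equivalence relations (PERs). A type is a family of PERs indexed by the classes of its context. A term is a dependent function on classes that is *tracked*, that is, computed on representatives by an element of the algebra.

Type formers act pointwise. With the usual pairing combinators:

- in $\Pi(A,B)$, $f\sim g$ if $f\,a\sim g\,a'$ in $B_{[a]}$ whenever $a\sim a'$ in $A$;
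- in $\Sigma(A,B)$, $p\sim q$ if $\mathsf{fst}\,p\sim\mathsf{fst}\,q$ in $A$ and $\mathsf{snd}\,p\sim\mathsf{snd}\,q$ in $B_{[\mathsf{fst}\,p]}$;
- $\mathrm W(A,B)$ is the least relation such that $w\sim w'$ whenever $\mathsf{fst}\,w\sim\mathsf{fst}\,w'$ in $A$ and $\mathsf{snd}\,w\,v\sim\mathsf{snd}\,w'\,v'$ for all $v\sim v'$ in $B_{[\mathsf{fst}\,w]}$;
- $0$ is the empty relation and $1$ is the total relation;
- an equality type is $1$ if the two classes coincide, and $0$ otherwise.

Recursion on W is tracked using a fixed-point combinator. What remains is to choose the algebra, the type $2$ and the universes.

### A tower of algebras

Let $\mathbb D$ be a total combinatory algebra and $\mu$ an infinite regular cardinal. Call a set *small* if it has fewer than $\mu$ elements. The set $\mathbb T$ of *tokens* is generated freely from $\mu$ atoms, called *names*, by forming triples $(d,\beta,t)$ with $d\in\mathbb D$, $\beta\subseteq\mathbb T$ small, and $t\in\mathbb T$.

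On $\mathbb D^+=\mathbb D\times\mathcal P(\mathbb T)$ define
$$(d,S)\,(d',S')=\bigl(d\,d',\ \{t\mid(d',\beta,t)\in S\text{ for some }\beta\subseteq S'\}\bigr).$$
A token can thus test the first component of an argument for equality. The first component of the result never depends on tokens.

**Law 13 (Extension of an algebra).** $\mathbb D^+$ is a total combinatory algebra. The projection onto $\mathbb D$ preserves application and the combinators $\mathsf k,\mathsf s$.

*Proof.* Call $g:(\mathbb D^+)^q\to\mathcal P(\mathbb T)$ *continuous* if, for fixed first components, it is monotone in the token sets and each output token already arises from small subsets of them. By regularity of $\mu$, the token component of every applicative expression is continuous.

For continuous $g(\vec z,z)$ put
$$\Lambda g(\vec z)=\{(d,\beta,t)\mid t\in g(\vec z,(d,\beta))\}.$$
Then $\Lambda g$ is continuous, and $(e,\Lambda g(\vec z))\,z$ has token component $g(\vec z,z)$ for every $e\in\mathbb D$.

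Let $g_1(x,y)$ and $g_2(x,y,z)$ be the token components of $x$ and of $x\,z\,(y\,z)$. The required combinators are $(\mathsf k,\Lambda\Lambda g_1)$ and $(\mathsf s,\Lambda\Lambda\Lambda g_2)$. ∎

Let $\mathbb D_0$ consist of the closed untyped lambda terms modulo $\beta$. If block $b$ has $p+1$ universes, choose inaccessible cardinals
$$|\mathbb D_b|<\mu_0<\dots<\mu_p,$$
and form $\mathbb D_{b+1}=\mathbb D_b^+$ with $\mu=\mu_p$.

Our algebra is $\mathbb D_m$. For $z\in\mathbb D_m$, let $z_b$ be its projection to $\mathbb D_b$. Let $\mathrm{tok}_b(z)$ be the token component of $z_{b+1}$.

Put $\mathsf{true}=\mathsf k$ and $\mathsf{false}=\mathsf k(\mathsf{skk})$. Define $2$ by letting $z\sim z'$ when $z_0=z'_0\in\{\mathsf{true}_0,\mathsf{false}_0\}$. To track its eliminator, let $c$ have the identity as its component $c_0$, and put
$$\mathrm{tok}_b(c)=\{(z_b,\emptyset,t)\mid v\in\{\mathsf{true},\mathsf{false}\},\ z_0=v_0,\ t\in\mathrm{tok}_b(v)\}.$$
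Then $c\,z=v$ whenever $z_0=v_0$ for one of the two booleans $v$. So $c\,z\,a\,a'$ selects $a$ or $a'$ exactly, which gives elimination into every type.

### The universes

A PER has *depth* $b$ if whether $z\sim z'$ holds depends only on $z_b$ and $z'_b$.

**Law 14 (Depth).** The PERs of depth $b$ include $0$, $1$ and $2$, and are closed under $\Sigma$ and W. If all members of a family $B$ have depth $b$, then $\Pi(A,B)$ has depth $b$ for every $A$.

*Proof.* The projection to $\mathbb D_b$ preserves application. So the condition defining $\Pi(A,B)$ depends only on $f_b$ and $g_b$. If $A$ has depth $b$, then the class of $\mathsf{fst}\,p$ depends only on $p_b$, which gives the claim for $\Sigma$. For W, apply the same argument by induction on the generation of the relation. ∎

Fix a block $b$ with $p+1$ universes. Smallness now refers to its cardinal $\mu_p$. We define sets of PERs $\mathcal U^0\subseteq\dots\subseteq\mathcal U^p$ and PERs $U^0,\dots,U^p$.

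- $\mathcal U^0$ consists of all PERs of depth $b$.
- Give the members of $\mathcal U^l$ distinct names, extending the naming of $\mathcal U^{l-1}$ if $l>0$. Let $z\sim z'$ in $U^l$ if $\mathrm{tok}_b(z)=\mathrm{tok}_b(z')=\{\text{name of }A\}$ for some $A\in\mathcal U^l$.
- $\mathcal U^{l+1}$ is the closure of $\mathcal U^l\cup\{U^l\}$ under $\Pi$, $\Sigma$ and W.

By inaccessibility and induction on $l$, every member of $\mathcal U^l$ has fewer than $\mu_l$ classes, and $|\mathcal U^l|\le\mu_l$. So there are enough names. The classes of $U^l$ correspond bijectively to the members of $\mathcal U^l$, and this correspondence is the decoding.

By Law 14, each $\mathcal U^l$ is closed under all type formers, and $\mathcal U^0$ is closed under arbitrary products. All PERs just constructed have depth $b+1$. They therefore belong to the first universe of the next block, if there is one.

It remains to show that the operations on codes are tracked. This is where the restriction of products to a single block is needed.

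**Definition (Flat PER).** Let $z$ lie in the domain of a PER $A$. A *certificate* for $z$ is a small set $\beta\subseteq\mathrm{tok}_b(z)$ with the following property: every $z'$ in the domain of $A$ with $z'_b=z_b$ and $\beta\subseteq\mathrm{tok}_b(z')$ satisfies $z'\sim z$. The PER is *flat* if every element of its domain has a certificate.

**Law 15 (Flat PERs).**

1. PERs of depth $b$ are flat, and so are the $U^l$.
2. $\Sigma(A,B)$ is flat if $A$ and all members of $B$ are flat.
3. $\Pi(A,B)$ is flat if $A$ has a small set of classes and all members of $B$ are flat.
4. $\mathrm W(A,B)$ is flat if $A$ is flat and each member of $B$ has a small set of classes.
5. Every function $h$ from the classes of a flat PER $A$ to the classes of $U^l$ is tracked.

*Proof.* For part 1, use the certificates $\emptyset$ and $\mathrm{tok}_b(z)$ respectively.

Parts 2–4 use the following consequence of continuity. Let $g(z)$ be an applicative expression in $z$ and fixed elements, and let $\gamma\subseteq\mathrm{tok}_b(g(z))$ be small. Then there is a small $\beta\subseteq\mathrm{tok}_b(z)$ such that
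$$z'_b=z_b\ \text{ and }\ \beta\subseteq\mathrm{tok}_b(z')\quad\Longrightarrow\quad g(z')_b=g(z)_b\ \text{ and }\ \gamma\subseteq\mathrm{tok}_b(g(z')).$$
We say that $\beta$ *pulls back* $\gamma$.

For part 2, pull back certificates for $\mathsf{fst}\,z$ and $\mathsf{snd}\,z$, and take their union. The first fixes the class in $A$, and the second then fixes the class in the fibre.

For part 3, choose one representative $a$ of each class of $A$, and pull back a certificate for each $z\,a$. The union is small by regularity. Any $z'$ as in the definition of a certificate agrees with $z$ on every class of $A$, so $z'\sim z$.

For part 4, use induction on the tree $z$. Pull back a certificate for $\mathsf{fst}\,z$, and certificates for the subtrees $\mathsf{snd}\,z\,v$ with one $v$ from each class. Their union is a certificate, as in parts 2 and 3.

For part 5, choose any $f$ with
$$\mathrm{tok}_b(f)=\{(z_b,\beta,\text{name of }h[z])\mid z\in\operatorname{dom}A,\ \beta\text{ a certificate for }z\}.$$
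Let $z'\in\operatorname{dom}A$. By flatness, $\mathrm{tok}_b(f\,z')$ contains the name of $h[z']$. Each of its tokens comes from some $z$ with $z_b=z'_b$ and with a certificate contained in $\mathrm{tok}_b(z')$. Such a $z$ is related to $z'$. So that name is the only token, and $f$ tracks $h$. ∎

**Proof of Property 3, second half.** By Law 15(1–4), all members of the sets $\mathcal U^l$ are flat.

A code operation for $\Pi$, $\Sigma$ or W within a block is a function on the classes of
$$\Sigma\bigl(U^{l'},\ A\mapsto\Pi(A,U^l)\bigr).$$
The ordinary operations have $l'=l$, and the impredicative products have $l=0$. In both cases the resulting PER lies in $\mathcal U^l$. The displayed PER is flat, so the operation is tracked by Law 15(5). The same argument applies to equality codes, whose domain is $\Sigma(U^l,A\mapsto A\times A)$.

Lifting within a block is tracked because $U^l$ is flat. Lifting into the next block is tracked because $U^p$ has depth $b+1$ and is therefore flat for that block. The remaining codes are constants.

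All decoding equations hold literally. They are stable under substitution because each code is obtained by composition with a fixed tracked function. Since decoding is injective on classes, lifting also commutes with the code operations.

We thus have a model of the rules for $U_0,\dots,U_N$. It interprets $0$ as the empty PER, so $0$ has no closed element. ∎

# 5 Comparison to other systems and possible extensions

## 5.1 Lambda-typed calculi

Normalization for lambda-typed calculi without polymorphism is due to Nederpelt [Ne], with later treatments by de Groote [dG] and Guidi [Gu]. These proofs rest on norms, which are simple types in disguise. Weber [W] adds $\tau:\tau$ and treats the hierarchy **d**$_\le$, whose ordering is strict. Property 1 covers all specifications, including those with ordering cycles, for which simple norms do not suffice.

## 5.2 Pure type systems and universes

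Roux and van Doorn [RD] show that certain combinations of PTSs preserve weak normalization. A recent preprint by OpenAI [OA] proves that weak normalization implies strong normalization for every PTS. That proof also works through the strongly connected components of a graph, and it excludes a forbidden configuration by a form of Hurkens's paradox.

A stack of impredicative sorts without cumulativity is a PTS and falls within the scope of that analysis, so no priority is claimed here for that case. A PTS, however, has no subtyping, does not use its functions as types, and has no inductive types. Properties 1–3 each involve some of these features, and their proofs do not use [OA].

Chan and Weirich [CW] and Sokolov and Kuklev [SK] keep a type-in-type axiom and restrict function types, as Weber does. Our reflexive levels are of this kind. Luo's extended calculus of constructions [Lu] has one impredicative universe at the bottom, which corresponds to $r(0)=\infty$. Property 3 shows that this unbounded range is what excludes further impredicative universes.

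## 5.3 Sources of the methods

Several ingredients are borrowed.

- Candidates, and default inhabitants for all types, go back to Girard [Gi].
- Good expressions follow Martin-Löf's inductive treatment of computable types [ML].
- The safety rules follow the inductive characterization of strong normalization in [RS].
- The norms of Section 4.5 combine Automath norms with the erasure of dependency in [GN].
- Saturated infinite contexts are a standard device.
- Section 4.8 adapts Engeler's graph model [En]. Continuity at a large cardinal was used to represent large sets in lambda models by Flagg and Myhill [FM] and by Berline and Grue [BG].

To our knowledge, two constructions are new: the removal of levels by relational candidates with a collapsing norm, and the use of flat PERs to compute the codes of nested impredicative universes.

## 5.4 Limitations

Property 1 concerns the operators of a PFTS. It says nothing about the existential abstractions, sums and negation of **d**$_\le$.

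Property 3 is a consistency result under a large cardinal assumption. We have not determined the exact strength of ML($r$), nor proved normalization for an intensional version of it.
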